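# On the Best Q-Linear Rate of the Decentralized ADMM and the Hardness of Its Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralized alternating direction method of multipliers (ADMM) converges linearly when the local objective functions are smooth and strongly convex. This paper asks how precisely its rate can be predicted from the network topology, the curvature bounds and the algorithm parameter. For decision variables of dimension $N\ge2$, we determine the best Q-linear rate over all norms that do not depend on the objectives. On every connected network it is given by one singular value condition and is computable in polynomial time. In contrast, the worst-case asymptotic number of iterations per digit is NP-hard to approximate within a factor $L^\gamma$, where $L$ is the number of agents and $\gamma>0$ depends only on $N$. This holds for $N=1$ when all agents share the same curvature bounds, and for every fixed $N$ when some agents have a known Hessian. In the hard instances the algorithm parameter is prescribed and the condition number is polynomial in $L$.

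**Index Terms:** Decentralized consensus optimization, ADMM, linear convergence, NP-hardness.

## I. Introduction

Estimation and learning over a network often lead to the problem

$$\min_{\tilde x\in\mathbb R^N}\ \sum_{i=1}^L f_i(\tilde x),\tag{1}$$

where agent $i$ holds $f_i$ and communicates only with its neighbors. The decentralized ADMM [2], [3] is a standard method for (1). Shi, Ling, Yuan, Wu and Yin [1] proved that it converges linearly. They bounded its rate through a condition number $\kappa_f$ of the objectives and a condition number $\kappa_{\rm G}$ of the graph.

Their experiments show that these two numbers do not tell the whole story. Stars and unbalanced bipartite networks are faster than other networks with the same $\kappa_{\rm G}$. The diameter, the degrees and the imbalance were therefore examined as further predictors. This leaves a basic question. Which function of the network, the curvature bounds and the algorithm parameter is the rate?

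### A. Our Contributions

First, we find the sharp form of the Q-linear guarantee of [1]. For $N\ge2$, Theorem 1 gives the exact optimum over all objective-independent norms, for every network and every parameter. On regular networks it yields an explicit tuning rule.

Second, we show that the actual worst-case rate admits no tractable formula unless P = NP, even up to a polynomial factor in the iteration count (Theorem 2). For scalar problems this holds with exactly the data used in the bound of [1]: an unweighted graph, one pair of curvature bounds and one parameter. For every fixed dimension it holds once some agents are allowed to have a known Hessian.

### B. Related Work

Later bounds for variants of the method, such as [4] and [5], improve the dependence on the objectives and summarize the network by a few spectral or degree parameters. Exact rates are known for particular quadratic problems [7], [8]. For one given instance, the asymptotic rate is a spectral radius determined by the Hessians at the solution [6]. Theorem 2 implies that maximizing this quantity over the admissible Hessians is hard.

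The upper bound in Theorem 1 uses the control approach that [9] applied to the centralized ADMM. Our contribution there is exactness on every network. It draws on two known facts: small-gain conditions are tight for complex perturbations [13], and diagonal structure causes no loss for complex symmetric matrices [14]. Tight one-step factors for splitting methods in a fixed norm appear in [10]. Performance estimation [11], [12] computes finite-horizon worst cases by semidefinite programming when the dimension is unrestricted.

Robust stability of interval matrices [15] and the joint spectral radius [16] are known to be hard. Those reductions choose their matrices freely. Here the iteration is always stable, the objectives may be nonlinear, and the instance must be encoded in a graph. We know of no earlier hardness result for the rate of this method. Our construction uses the circuit interpretation of the ADMM (see [17]), the two-time inequality behind the multipliers of [18], and the vector variables of Lasserre's hierarchy [19].

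### C. Paper Organization and Notation

Section II recalls the algorithm and defines the rates. Section III states the results, Section IV constructs the hard networks, and Section V concludes. The analytic proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm and $y^*$ for the conjugate transpose. The network is connected, simple and undirected. Its degree matrix is $W=\operatorname{diag}(d_i)$, and $L_-$ and $L_+$ are its Laplacian and signless Laplacian. We put $|y|_\pm^2=\sum_{\{i,j\}}|y_i\pm y_j|^2$, summed over the edges. These matrices act blockwise when $N>1$.

## II. The ADMM and Its Convergence Rates

### A. Problem Formulation

**Assumption 1.** Each $f_i$ is $m_i$-strongly convex and has an $M_i$-Lipschitz gradient, where $0<m_i\le M_i$.

With parameter $c>0$ and $\sum_i\alpha_i^0=0$, the algorithm of [1] is

$$\nabla f(x^{k})+\alpha^{k-1}+2cWx^{k}-cL_+x^{k-1}=0,\qquad \alpha^{k}=\alpha^{k-1}+cL_-x^{k},$$

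where $f(x)=\sum_if_i(x_i)$. We translate the variables and subtract affine functions from the $f_i$, so that the solution is $(x,\alpha)=0$ and $f_i(0)=0$, $\nabla f_i(0)=0$. With $g^k=\nabla f(x^k)$, the error $u^k=(x^k,\alpha^k)$ then satisfies

$$g^k+\alpha^k+cL_+(x^k-x^{k-1})=0,\qquad \alpha^k-\alpha^{k-1}=cL_-x^k.\tag{2}$$

Write $\alpha^k=cL_-q^k$ and $E^k=c|x^k|_+^2+c|q^k|_-^2$. This is twice the squared $G$-norm of [1]. Taking the inner product of the first equation with $x^k$ gives

$$E^{k-1}-E^k=2\langle g^k,x^k\rangle+c|x^k|_-^2+c|x^k-x^{k-1}|_+^2.\tag{3}$$

### B. Three Rates

Fix the network, the constants $m_i,M_i,c$ and the dimension $N$.

- The *worst-case rate* $\rho_{\rm R}$ is the supremum of $\limsup_k|u^k|^{1/k}$ over all initial states and all objectives satisfying Assumption 1.
- The *least-squares rate* $\rho_{\rm LS}$ is the same supremum over quadratic objectives.
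- The *best Q-linear rate* $\rho_{\rm Q}$ is the infimum of those $\rho$ for which a single norm satisfies $\|u^{k}\|\le\rho\|u^{k-1}\|$ for all admissible objectives and all states.

Clearly $\rho_{\rm LS}\le\rho_{\rm R}\le\rho_{\rm Q}$. A rate $\rho$ near one corresponds to an order of $1/(1-\rho)$ iterations per digit.

## III. Convergence Rate Analysis

### A. Main Theoretical Results

Let $\mu=\operatorname{diag}\big((M_i+m_i)/2\big)$ and $R=\operatorname{diag}\big(\sqrt{(M_i-m_i)/2}\big)$. For complex $z\ne0,1$ define the $L\times L$ matrices

$$Y(z)=c\,(sL_++s^{-1}L_-),\qquad S(z)=R\,(\mu+Y(z))^{-1}R,\qquad s=1-1/z.$$

Let $\mathcal Z$ be the set of such $z$ for which $\mu+Y(z)$ is singular or $\sigma_{\max}(S(z))\ge1$. Put $\rho_\star=\sup_{z\in\mathcal Z}|z|$, with $\rho_\star=0$ if $\mathcal Z$ is empty. For common constants $m,M$, the condition reads

$$\sigma_{\min}\Big(\tfrac{M+m}2I+Y(z)\Big)\le\tfrac{M-m}2.\tag{4}$$

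**Theorem 1.** *Under Assumption 1, for every network and every $c>0$,*

$$\rho_{\rm Q}=\rho_\star\ \text{ if }N\ge2,\qquad \rho_{\rm Q}\le\rho_\star\ \text{ if }N=1.$$

*Every rate above $\rho_\star$ holds in a quadratic norm. If $\mathcal Z$ contains a real point of modulus $\rho_\star$, then all three rates equal $\rho_\star$ in every dimension. For rational data, $\rho_\star$ is computable in time polynomial in the input length and the number of digits requested.*

*Proof:* See Appendix A. ∎

**Theorem 2.** *Consider either of the following settings.*

*(a) $N=1$, and all agents have the same constants $(m,M)$.*

*(b) $N$ is any fixed integer, and all agents have constants $(m,M)$, except for a specified set with $m_i=M_i=h$, where $m<h<M$.*

*There is $\gamma>0$, depending only on $N$, such that the following is NP-hard. Given a network, rational constants, $c=1$ and a rational $\tau>0$, distinguish between*

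$$1-\rho_{\rm LS}\le\tau L^{-\gamma}\qquad\text{and}\qquad1-\rho_{\rm R}\ge\tau.$$

*In particular, both $1/(1-\rho_{\rm R})$ and $1/(1-\rho_{\rm LS})$ are NP-hard to approximate within a fixed positive power of $L$.*

The proof occupies Section IV. The two theorems also show that $\rho_{\rm R}$ and $\rho_{\rm Q}$ differ in general, unless P = NP.

### B. Tuning the Algorithm Parameter

Consider a $d$-regular network with common constants. Let $\lambda_2$ be its algebraic connectivity, $\kappa_{\rm G}=\sqrt{2d/\lambda_2}$ and $\kappa_f=M/m$. Define $\delta_\star$ by $\rho_\star^2=1/(1+\delta_\star)$, and let $\phi=(1+\sqrt5)/2$.

**Corollary 1.** *The choice $c=\sqrt{\phi mM/(8d\lambda_2)}$ gives*

$$\delta_\star\ge\delta_0:=\frac{4\phi^{-5/2}\sqrt{\kappa_f}}{(1+\kappa_f)\,\kappa_{\rm G}}.$$

The corresponding quantity in [1] has order $\min\{1/(\kappa_f\kappa_{\rm G}),1/\kappa_{\rm G}^2\}$.

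*Proof:* Condition (4) separates over the eigenvalues $\lambda$ of $L_-$. Set $a=c(2d-\lambda)$, $b=c\lambda$, $r=|s|^2$ and $\delta=|z|^{-2}-1$, and regard $\mu$ as a scalar. Since $\operatorname{Re}s=(r-\delta)/2$, the condition becomes $\Pi\le0$, where

$$\Pi=a(a+b+\mu)r+mM+\mu(b-a\delta)-2ab(1+\delta)+\frac{b(b-\mu\delta+a\delta^2)}r.$$

Appendix A shows that $\mathcal Z$ lies in the open unit disk, so let $0<\delta<\delta_0$. Our choices give $2cd\,\mu\delta_0=\phi^{-2}mM$ and $2cd\cdot c\lambda_2=\phi mM/4$. Hence $\Pi>0$ if $\lambda=0$. Otherwise $b>\mu\delta$ and $2a\delta\le\mu$, and minimizing over $r$ gives

$$\Pi\ge mM-a\Big[\mu\delta+2b-2\sqrt{b(b-\mu\delta)}\Big].$$

The bracket is strictly increasing in $\delta$ and decreasing in $b$. The right side vanishes at $(a,b,\delta)=(2cd,c\lambda_2,\delta_0)$, so $\Pi>0$. ∎

## IV. Hard Network Topologies

Recursion (2) behaves like a system of masses and springs, in which the objectives provide friction. An agent with very small curvature moves almost freely, and one with very large curvature is almost clamped. Both extremes dissipate little energy, so curvature can act as a switch. We reduce from 3-SAT by building a network that has a slowly decaying oscillation exactly when the formula is satisfiable.

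### A. From Designs to Networks

Let the integer $\nu$ exceed five times the length of the formula and a large constant depending on $N$. Constants in $O(\cdot)$ depend only on $N$, and "poly" means $\nu^{O(1)}$.

A *design* consists of:

- a set of at most poly *cells*, each of type *plain*, *switch* or *fixed*, with one distinguished plain cell $\star$;
- a symmetric nonnegative matrix $A$ indexed by the cells, with zero diagonal and row sums at most $1/4$;
- two weights $\nu^4\le\Lambda_1,\Lambda_2\le\mathrm{poly}$.

The entries of $A$ are integer multiples of a fixed negative power of $\nu$.

Choose $\Theta=\nu^{C_1}$ and then $n=\nu^{2C_2}$. The integer $C_1$ is large relative to all exponents hidden in poly, and $C_2$ is large relative to $C_1$. Put $t=\sqrt{6n-2}$. The network is built as follows.

1. Every cell has a *core*, which is a clique of $n$ agents.
2. A plain cell has $n$ more agents, each adjacent to its whole core. In a switch or fixed cell, each core agent has $n$ pendant leaves instead.
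3. Every core agent has exactly one edge leaving its cell. The cores of $B$ and $B'$ are joined by a matching of $nA_{BB'}$ edges. All remaining core agents are joined to one further agent, labeled $0$.
4. Agent $0$ also has $n^4$ pendant leaves.

Each cell has $nt^2/4$ internal edges, and $L\le2n^4$. Set

$$c=1,\qquad m=\Lambda_1/t^2,\qquad M=1/\Lambda_2.$$

The leaves of fixed cells have $m_i=M_i=n^{-1/2}$. All other agents have constants $(m,M)$.

For vectors $\varphi,w$ indexed by the cells and a set $\Sigma$ of switches, called *closed*, define

$$\mathcal J=\sum_{B\text{ switch}}\big(\Lambda_1|\varphi_B|^2+\Lambda_2|w_B|^2\big),\qquad
\mathcal D_\Sigma=\sum_{B\in\Sigma\text{ or fixed}}|\varphi_B|^2+\sum_{B\notin\Sigma}|w_B|^2.$$

Here $\varphi$ represents amplitudes and $w$ represents clamping forces. The cost $\mathcal J$ measures friction, and the defect $\mathcal D_\Sigma$ measures violation of the switch setting. Let $H_\Sigma$ be the diagonal Hessian equal to $M$ on leaves of closed cells, $n^{-1/2}$ on leaves of fixed cells, and $m$ elsewhere.

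Let $K=\lceil\Theta t\rceil$ and $\Omega=\{\omega\in\mathbb R:1/2\le|\omega|\le2\}$. A trajectory is *slow* if

$$E^K>(1-\nu^3K/n)\,E^0.\tag{5}$$

**Lemma 1.** *Suppose that some admissible objectives have a slow trajectory. Then there is a continuous function $\varphi$ on $\Omega$, with components $\varphi_B(\omega)\in\mathbb C^N$, such that the following hold for $\lambda=1-\omega^2$ and $w=(A-\lambda I)\varphi$.*

*(i) $\int_\Omega|\varphi|^2\ge c_0\Theta$ for a constant $c_0>0$, and $\int_\Omega\mathcal J=O(\nu^3\Theta)$.*

*(ii) On $\Omega$, we have $w_B=O(1)$ at non-switch cells, $\varphi_B=O(1)$ at fixed cells, and $|\varphi_B^*w_B|=O(\Theta)$ at switches.*

*(iii) If $N=1$, there is one set $\Sigma$ with $\mathcal D_\Sigma\le\mathrm{poly}$ throughout $\Omega$. For any $N$, the same bound holds for $\Sigma$ if the objectives are quadratic with Hessian $H_\Sigma$.*

**Lemma 2.** *Suppose that for some $\Sigma$ and some real $\psi\neq0$, the pair $(\psi,A\psi)$ has $\mathcal D_\Sigma=0$ and $\mathcal J=O(\nu)|\psi|^2$. Suppose also that*

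$$|\varphi|^2\le100\nu^{-4}\mathcal J+\mathrm{poly}\cdot\big(\mathcal D_\Sigma+|\varphi_\star|^2\big)\tag{6}$$

*for all complex $\varphi$ and all $\lambda\in[-3,3]$, where $w=(A-\lambda I)\varphi$. Then $1-\rho_{\rm LS}=O(\nu/n)$.*

The lemmas are proved in Appendices B and C. If there is no slow trajectory, then

$$\rho_{\rm R}\le e^{-\nu^3/(2n)}\le1-\tau,\qquad\tau=\nu^3/(4n).$$

Lemma 2 instead gives $1-\rho_{\rm LS}\le\tau/\nu$, and $\nu\ge L^\gamma$ for a constant $\gamma>0$. It therefore suffices to find designs to which Lemma 2 applies when the formula is satisfiable, and which have no slow trajectory otherwise.

In both designs we take $A=\theta\hat A$ for a small scale factor $\theta$, and write $\hat w=w/\theta$ and $\hat\lambda=\lambda/\theta$. The name of a cell also denotes its entry in $\varphi$.

### B. Common Constants: Proof of Theorem 2(a)

Add the clause $\ell\vee\neg\ell$ for every Boolean variable. Let $J=\nu^4$, $\theta=\nu^{-10}$ and $\eta=\nu^{-C}$, where $C$ is a large absolute integer. Create a plain cell $v_\ell$ for each literal.

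We use *gadgets*, each having at most three *branches* $\beta$, and each branch carrying a linear form $F_\beta$.

- A clause gives a gadget with one branch $F_\beta=v_\ell$ for each of its literals.
- A variable gives a gadget with the single branch $F_\beta=v_\ell+v_{\neg\ell}+\eta\varphi_\star$.

Each gadget $g$ has a plain cell $e_g$. Each branch has switches $a_{\beta j}$ and plain cells $b_{\beta j}$ for $j=1,\dots,J$. There are no fixed cells, so all agents have the same constants.

In $\hat A$, join $e_g$ to $\star$ with weight $\eta$. Join $b_{\beta j}$ to $a_{\beta j}$ and to its gadget's $e_g$ with weight one. Also join $b_{\beta j}$ to the cells in $F_\beta$, with $j$ times their coefficients. Thus

$$(\hat A\varphi)_{a_{\beta j}}=b_{\beta j},\qquad
(\hat A\varphi)_{b_{\beta j}}=a_{\beta j}+e_g+jF_\beta,\qquad
(\hat A\varphi)_{e_g}=\eta\varphi_\star+\sum_{\beta\in g,\,j}b_{\beta j}.\tag{7}$$

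Take $\Lambda_1=1/(J^3\eta^2)$ and $\Lambda_2=J/(\theta\eta)^2$.

**Claim.** *If $|\varphi|=1$, $|\lambda|\le3$, $\mathcal J\le J/100$ and $\mathcal D_\Sigma\le\theta^2\eta^4$, then $|\varphi_\star|\ge0.9$ and the formula is satisfiable.*

*Proof:* Let $\tilde O$ hide powers of $\nu$ that do not depend on $C$. The cost bound gives $|a|\le J^2\eta$, and shows that $\hat w$ restricted to the switches has norm at most $\eta/10$.

The first expression in (7) then gives $b=\tilde O(\eta)$. The second, used at $j=1,2$, gives $e_g,F_\beta=\tilde O(\eta)$. Every $v_\ell$ is some $F_\beta$. So all entries except $\varphi_\star$ are $\tilde O(\eta)$, and $|\varphi_\star|\ge0.9$.

The row of $\star$ has entries $\tilde O(\eta)$, and therefore yields $\hat\lambda=\tilde O(\eta^2)$. Up to errors $\tilde O(\eta^2)$, we now have:

- $b_{\beta j}=\hat w_{a_{\beta j}}$, and this vanishes unless $a_{\beta j}$ is closed;
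- $\sum_{\beta\in g,\,j}b_{\beta j}=-\eta\varphi_\star$ for each gadget;
- $e_g+jF_\beta=0$ at each closed switch.

Since $\sqrt3/10<0.9$, every gadget has at least four closed switches. Two of them lie in one branch, and that branch has $F_\beta=\tilde O(\eta^2)$.

Declare a literal true if $|v_\ell|\le\eta/4$. Every clause contains a true literal, and the variable gadgets prevent opposite literals from both being true. ∎

By homogeneity, the claim gives (6) for every $\Sigma$. If the formula is unsatisfiable, it gives (6) without the term $|\varphi_\star|^2$. Integrating this against Lemma 1(i) and (iii) would give $c_0\Theta\le O(\Theta/\nu)+\mathrm{poly}$, which is false. Hence there is no slow trajectory.

If the formula is satisfiable, set $\psi_\star=1$ and $e_g=0$. Set $v_\ell=0$ for true literals and $v_\ell=-\eta$ for false ones. In each gadget choose a branch with $F_\beta=0$, close its switches, and put

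$$b_{\beta j}=-\eta\,\frac{4J+2-6j}{J(J-1)}.$$

Then $\sum_jb_{\beta j}=-\eta$, $\sum_jjb_{\beta j}=0$ and $\sum_jb_{\beta j}^2=O(\eta^2/J)$. Set all other $b_{\beta j}$ to zero, and let $a_{\beta j}=-jF_\beta$. This vector has $\mathcal D_\Sigma=0$ and $\mathcal J=O(\nu)$, so Lemma 2 applies. ∎

### C. Any Fixed Dimension: Proof of Theorem 2(b)

Put $D=2N$. Introduce an unknown $v_\pi$ for each partial assignment $\pi$ to at most $D+2$ variables. Write $\pi j0$ and $\pi j1$ for the two extensions of $\pi$ to an unassigned variable $j$. Consider the conditions

$$v_\pi=v_{\pi j0}+v_{\pi j1},\qquad v_\pi=0\ \text{ if $\pi$ falsifies a clause},\qquad\langle v_\pi,v_{\pi'}\rangle=0\ \text{ if $\pi,\pi'$ conflict}.\tag{8}$$

**Lemma 3.** *Suppose the formula is unsatisfiable. If vectors in $\mathbb R^D$ satisfy the linear conditions of (8) within $\xi$ and the orthogonality conditions within $\xi^2$, then all of them are $O(\xi)$.*

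*Proof:* By approximate orthogonality, one extension increases the norm by at most $3\xi$. So it suffices to rule out $|v_\emptyset|=1$ when $\xi$ is below a small constant.

Start at $\pi=\emptyset$. If some variable gives two extensions of norm at least $|v_\pi|/8$, move to one and set the other aside. After $D$ moves we would have $D+1$ almost orthogonal vectors of norm at least $8^{-D}$, which is impossible in $\mathbb R^D$. So the process stops at some $\pi$ with $|\pi|\le D-1$ and $|v_\pi|\ge8^{-D}$.

Each unassigned variable now has a value whose extension has norm below $|v_\pi|/8$. Assign the opposite values. The resulting full assignment falsifies a clause. Extend $\pi$ to the variables of this clause, one at a time. Each step changes the vector by at most $|v_\pi|/8+O(\xi)$, and the final vector has norm at most $\xi$. Thus $|v_\pi|\le\frac38|v_\pi|+O(\xi)$, a contradiction. ∎

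The design has plain cells $\star$, $v_\pi$ and $v'_\pi$. Each conflicting ordered pair $(\pi,\pi')$ has its own plain cell $b$ and switches $a,a'$. In $\hat A$, we join $b$ to $a$ and to $a'$ with weight one.

For each of the following equations we add a fixed cell, joined to the cells in the equation with their coefficients as weights:

$$v_\pi+v'_\pi=0,\qquad v'_\pi+v_{\pi j0}+v_{\pi j1}=0,\qquad v_\pi=0\ \text{ ($\pi$ falsifying)},$$

$$\eta\varphi_\star+v'_\emptyset=0,\qquad a+v'_\pi=0,\qquad b+v'_{\pi'}=0,\qquad a+a'=0.$$

Take $\Lambda_1=\Lambda_2=\nu^4$. Choose $\eta$ and $\theta$ as negative powers of $\nu$, so that the row sums of $A$ are at most $1/4$ and $\nu^4\eta^2$ times the number of switches is at most one.

Let $\varrho$ be the norm of $\varphi$ on the fixed cells plus the norm of $w$ on the non-switch cells. Up to errors $\mathrm{poly}\cdot\varrho$, the rows of fixed cells give the listed equations. The rows of plain cells then give $\lambda\varphi_B=0$. The switches are tied to plain cells by the equations, so

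$$|\lambda|\,|\varphi|\le\mathrm{poly}\cdot\varrho,\qquad|w_a-\theta b|\le\mathrm{poly}\cdot\varrho.\tag{9}$$

*Satisfiable formulas.* Fix a satisfying assignment. Set $\psi_\star=1$, and set $v_\pi=\eta$ if $\pi$ agrees with the assignment and $v_\pi=0$ otherwise. Fixed cells get the value zero, and the equations determine the rest. Close $a,a'$ exactly when $\pi$ disagrees. For the other pairs $\pi'$ disagrees, so $b=0$. Hence $\mathcal D_\Sigma=0$ and $\mathcal J=O(1)$.

To check (6), take any $\varphi$ and work up to errors $\mathrm{poly}\cdot\sqrt{\mathcal D_\Sigma}$. A closed pair forces $v_\pi=0$, and by (9) any other pair forces $v_{\pi'}=0$. Every disagreeing partial assignment conflicts with an agreeing one, so its entry vanishes. The remaining $v_\pi$ all equal $\eta\varphi_\star$. This proves (6), and Lemma 2 applies.

*Unsatisfiable formulas.* Suppose there is a slow trajectory. Lemma 1(ii) gives $\varrho\le\mathrm{poly}$. With $\Phi=\max_\Omega|\varphi|$, (9) implies

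$$c_0\Theta\le\int_\Omega\min\Big\{\Phi,\frac{\mathrm{poly}}{|1-\omega^2|}\Big\}^2d\omega\le\mathrm{poly}\cdot\Phi.$$

Evaluate $\varphi$ at a maximizer and divide by $\Phi$. The resulting unit vector satisfies the linear equations within $\mathrm{poly}/\Theta$. By Lemma 1(ii) and (9), it also satisfies $|v_\pi^*v_{\pi'}|\le\mathrm{poly}/\Theta$ for conflicting pairs.

Identify $\mathbb C^N$ with $\mathbb R^D$. Lemma 3 and the equations then bound this unit vector by $\mathrm{poly}/\sqrt\Theta$, a contradiction. ∎

## V. Conclusions

For $N\ge2$, the best Q-linear guarantee for the decentralized ADMM is determined by one singular value condition. The actual worst-case iteration count is NP-hard to approximate within a polynomial factor, in the two settings of Theorem 2. Unless P = NP, no efficiently computable combination of spectral quantities, diameter and degrees can predict it on all networks.

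Two questions remain open. We do not know whether hardness persists for $N\ge2$ when all agents share the same constants, or whether it persists after optimizing over $c$.

## Appendix

### A. Proof of Theorem 1

Below, $\mu_i$ and $R_i$ denote diagonal entries.

*Lower bound.* Let $z\in\mathcal Z$. We claim that there are $x\ne0$ and a complex diagonal matrix $H$ with

$$(H+Y(z))x=0,\qquad|h_i-\mu_i|\le R_i^2.\tag{10}$$

If $\mu+Y(z)$ is singular, take $H=\mu$. Otherwise $S(z)$ is complex symmetric. By the Takagi factorization [20], there is $v\ne0$ with $S(z)v=\sigma\bar v$, where $\sigma=\sigma_{\max}(S(z))\ge1$. Put $x=(\mu+Y(z))^{-1}Rv$. Then $Rx=\sigma\bar v$, so $x\ne0$ and $|R_iv_i|\le R_i^2|x_i|$. Take $h_i=\mu_i-R_iv_i/x_i$, or $h_i=\mu_i$ if $x_i=0$. This proves (10).

If $|z|\ge1$, then $\operatorname{Re}s>0$ and so $\operatorname{Re}x^*(H+Y(z))x>0$. Hence $\mathcal Z$ lies in the open unit disk.

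By (10), the sequences

$$x^k=z^kx,\qquad\alpha^k=cs^{-1}L_-x^k,\qquad g^k=Hx^k$$

solve (2). Identify $\mathbb C$ with a plane in $\mathbb R^N$. Any two vectors of equal length are related by a symmetric orthogonal matrix. So there is such a matrix $U_i^k$ with

$$g_i^k=\big(\mu_iI+|h_i-\mu_i|\,U_i^k\big)x_i^k.$$

The matrix in parentheses is symmetric with spectrum in $[m_i,M_i]$. Each step $u^{k-1}\mapsto u^k$ is therefore an ADMM step for some admissible quadratic problem.

A norm with uniform factor $\rho$ must satisfy $\|u^k\|\le\rho^k\|u^0\|$. Since $|u^k|=|z|^k|u^0|$, we get $\rho\ge|z|$. Thus $\rho_{\rm Q}\ge\rho_\star$.

If $z$ is real, use a real eigenvector with $S(z)v=\pm\sigma v$ instead. Then $H$ is real and defines one scalar least-squares problem, so $\rho_{\rm LS}\ge|z|$.

*Upper bound.* The gradient of $f_i-\frac{\mu_i}2|\cdot|^2$ is $R_i^2$-Lipschitz. So $g^k=\mu x^k-Rw^k$ for some $w^k$ with $|w^k|\le|Rx^k|$. Recursion (2) becomes a linear system with input $w^k$, output $Rx^k$ and transfer matrix $S(z)$.

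Its state matrix has no eigenvalue $1$, because $L_-x=0$, $\mu x+\alpha=0$ and $\sum_i\alpha_i=0$ force $u=0$. Its other nonzero eigenvalues belong to $\mathcal Z$.

Let $\rho>\rho_\star$, $\rho\ne1$. Then the state matrix has spectral radius below $\rho$, and $\sigma_{\max}(S(z))<1$ on $|z|=\rho$. Under these two conditions, the discrete bounded real lemma [21], rescaled by $\rho$, gives a positive definite $P$ such that

$$\|u^k\|_P^2-\rho^2\|u^{k-1}\|_P^2\le|w^k|^2-|Rx^k|^2$$

for all states and inputs. The right side is nonpositive for the ADMM, so $\rho_{\rm Q}\le\rho_\star$.

*Computation.* For rational $\rho\in(0,1)$, the same two conditions are equivalent to $\rho_\star<\rho$, by continuity and the maximum principle. The first is a Schur stability test. For the second, check it at $z=\rho$, and check that $\det(I-S(z)^*S(z))$ has no zero on the circle. After substituting $\bar z=\rho^2/z$, this determinant is a rational function of degree $O(L)$. Its coefficients are rational, since it depends on $R$ only through $R^2$. Sturm's method and bisection finish the computation in polynomial time. ∎

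### B. Proof of Lemma 1

*Averages over cells.* For a vector $y$ on the agents, let $[y]_B$ be its mean over $B$, weighted by internal degrees. We use the estimates

$$\sum_B\sum_{i\in B}d_i|y_i-[y]_B|^2=O(|y|_-^2),\qquad n\sum_B|[y]_B-y_0|^2=O(|y|_-^2),\qquad nt^2\big|[y]\big|^2\le|y|_+^2.\tag{11}$$

For the first, note that $n$ times the sum of squared deviations on a core equals its Laplacian form. Compare each remaining agent with its neighbors in the core, and use that the weighted mean minimizes weighted squared deviations. The second follows because each core has at least $3n/4$ edges to agent $0$. The third is Jensen's inequality over the internal edges.

Summing over a cell and applying Cauchy–Schwarz to its $n$ external edges gives

$$\frac1n\sum_{i\in B}(L_-y)_i=\big((I-A)([y]-y_0\mathbf 1)\big)_B+O\Big(\frac{|y|_-}n\Big),\qquad
\frac1n\sum_{i\in B}(L_+y)_i=t^2[y]_B+O\Big(\frac{|y|_+}{\sqrt n}\Big).\tag{12}$$

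We also have $\sum_i|(L_+y)_i|^2/d_i\le2|y|_+^2$. Finally, for $0<h\le1$ and any set $\mathcal B$ of switch or fixed cells,

$$hn^2\sum_{B\in\mathcal B}|[y]_B|^2=O\Big(h\!\!\sum_{\text{leaves of }\mathcal B}\!\!|y_i|^2+|y|_-^2\Big),\qquad
hn^4|y_0|^2=O\Big(h\!\!\sum_{\text{leaves of }0}\!\!|y_i|^2+|y|_-^2\Big).\tag{13}$$

*Reduced dynamics.* Rescale the problem so that $E^0=n$, and choose $q^k$ with $q_0^k=0$. Then $q^k-q^{k-1}=x^k-x_0^k\mathbf 1$. Define

$$\varepsilon^k=E^{k-1}-E^k,\qquad Q=[q],\qquad P=t[x],\qquad G_B=\frac1n\sum_{i\in B}g_i.$$

For a sequence $F$, write $\int F=t^{-1}\sum_{k=1}^KF^k$. By (5), $\int\varepsilon=O(\nu^3\Theta)$. By (11), $|Q^k|,|P^k|=O(1)$. Call a quantity *negligible* if it is at most $(\nu\Theta)^{O(1)}n^{-1/4}$.

Assumption 1 gives $\langle g_i,x_i\rangle\ge\max\{m_i|x_i|^2,|g_i|^2/M_i\}$. Together with (3) and (13), this implies at every step that

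$$\sum_{B\text{ switch}}\big(\Lambda_1|P_B|^2+\Lambda_2|G_B|^2\big)=O(\varepsilon),\qquad n^4|x_0|^2=O(\varepsilon/m).\tag{14}$$

The same reasoning gives two further bounds.

- $|G_B|^2=O(\varepsilon/\sqrt n)$ if $B$ is plain or its leaves have curvature at most $n^{-1/2}$.
- $|P_B|^2=O(\varepsilon/\sqrt n)$ if the leaves of $B$ have curvature at least $n^{-1/2}$.

Summing (2) over each cell and using (12), we obtain

$$t(Q^k-Q^{k-1})=P^k+r_1^k,\qquad t(P^k-P^{k-1})=-(I-A)Q^k-G^k+r_2^k,\tag{15}$$

where $\int(|r_1|+|r_2|)$ is negligible.

*The averages carry the energy.* By (11) and (14),

$$|x|_+^2\le2\sum_id_i|x_i|^2=O\big(n|P|^2+n\varepsilon/\Lambda_1\big).$$

By (2) and (3), $\sum_i|\alpha_i|^2/d_i=O(\varepsilon)$. In $|q|_-^2=\langle q,\alpha\rangle$, replace $q$ by $Q_B$ on each cell and by zero elsewhere. By (11) this changes the value by $O(\sqrt{n\varepsilon})$. Applying (12) to $\alpha=L_-q$ then gives

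$$E/n=O\Big(|Q|^2+|P|^2+\varepsilon/\Lambda_1+\sqrt{(\varepsilon+\mathrm{poly})/n}\Big).$$

A slow trajectory has $E^k\ge n/2$ for $k\le K$, and $\Lambda_1\ge\nu^4$. Hence $\int(|Q|^2+|P|^2)$ is at least a constant times $\Theta$.

*Fourier transform.* For $|\omega|\le\pi t$, set

$$\hat F(\omega)=t^{-1}\sum_{k=1}^KF^ke^{-\mathrm i\omega k/t},\qquad\zeta=t(1-e^{-\mathrm i\omega/t}).$$

Summation by parts in (15) gives, uniformly in $\omega$,

$$\zeta\hat Q=\hat P+O(1),\qquad\zeta\hat P=-(I-A)\hat Q-\hat G+O(1).\tag{16}$$

The matrix $\begin{pmatrix}0&I\\A-I&0\end{pmatrix}$ has singular values in $[3/4,5/4]$. Outside $\Omega$, either $|\zeta|\le1/2$ or $|\zeta|\ge\max\{1.9,2|\omega|/\pi\}$. There we have

$$|\hat Q|+|\hat P|=O\big((|\hat G|+1)/(1+|\omega|)\big).$$

By Parseval's identity, these frequencies contribute only $O(\nu^3\Theta/\Lambda_2+1)$ to the squared norm.

Take $\varphi=\hat Q$. On $\Omega$ we have $\zeta^2=-\omega^2+O(1/t)$ and $|\hat Q|=O(\Theta)$, so

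$$w=\hat G+O(1),\qquad\zeta\varphi=\hat P+O(1).$$

Parseval's identity and (14) now prove (i). The two bounds listed after (14) prove the first two assertions of (ii) and the second assertion of (iii).

*Use of fixed objectives.* Convexity and $f_i\ge0=f_i(0)$ give, for any two times $k,l$,

$$\langle g_i^k,x_i^l\rangle\le\langle g_i^k,x_i^k\rangle+f_i(x_i^l)\le\langle g_i^k,x_i^k\rangle+\langle g_i^l,x_i^l\rangle.$$

Sum this over a switch $B$, and replace $x_i^l$ by $[x^l]_B$ using (11). We get

$$\langle G_B^k,P_B^l\rangle\le O(t/n)\,(\varepsilon^k+\varepsilon^l).$$

So the positive part of $\langle G_B^k,P_B^l\rangle$ has a negligible double integral.

Moreover, $|\int P_B|=O(1)$ by (15), and $\int|G_B|=O(\Theta)$. Hence $\iint|\langle G_B^k,P_B^l\rangle|=O(\Theta)$. This bounds $|\hat P_B^*\hat G_B|$ and completes (ii).

For $N=1$, the negligible double integral equals

$$\int G_B^+\int P_B^++\int G_B^-\int P_B^-,$$

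where the superscripts denote positive and negative parts. If both $\int P_B^\pm\ge1$, then $\int|G_B|$ is negligible and $w_B=O(1)$. Otherwise $\int|P_B|=O(1)$ and $\varphi_B=O(1)$. Let $\Sigma$ consist of the switches of the second kind. This proves (iii). ∎

### C. Proof of Lemma 2

Let $T$ be the iteration matrix of the scalar quadratic problem with Hessian $H=H_\Sigma$. The network is not bipartite, so $\|u\|^2=E$ defines a norm on the complexified state space. By (3), $\|T\|\le1$.

Choose $z$ with $|z|=1$ and $|s|=1/t$. Then $\operatorname{Re}s>0$, $\operatorname{Re}(1/s)=1/2$ and $st^2+1/s=1$. Let $V=(I-\bar zT)^{-1}$, and let $\sigma_1\ge\sigma_2$ be its two largest singular values in this norm. If the inverse does not exist, there is nothing to prove.

*The largest singular value.* Normalize $|\psi|=1$ and put $w=A\psi$. Let $x^\circ$ equal $\psi_B$ on each cell $B$ and zero elsewhere. Set $e=|x^\circ|_+^2\ge n^2$ and $r=(H+Y(z))x^\circ$. For any $y$, define

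$$\mathcal F(y)=\operatorname{Re}y^*(H+Y(z))y\ \ge\ y^*Hy+\tfrac12|y|_-^2.$$

We claim that

$$|r^Ty|^2=O(\nu n)\,\mathcal F(y).\tag{17}$$

The term $Hx^\circ$ obeys this bound, because $x^{\circ T}Hx^\circ=O(n(1+\mathcal J))$. We split the term $Yx^\circ$ into three parts.

1. Over the agents in cells, $\sum_i|(Yx^\circ)_i|^2/d_i=O(n)$. Indeed, $|x^\circ|_+^2=O(nt^2)$, and on these agents $L_-x^\circ$ is supported on the cores and has squared norm $O(n)$. By (11), replacing $y_i$ by $[y]_B$ costs $O(\sqrt{n\mathcal F})$.

2. At agent $0$, $|(Yx^\circ)_0|\le\mathrm{poly}\cdot tn$. By (13), $|y_0|^2=O(\mathcal F/(mn^4))$. The contribution is $O(\sqrt{n\mathcal F})$.

3. The sum of $Yx^\circ$ over $B$ is exactly $n(1+s)\psi_B+n(s-1/s)w_B$. The first term contributes $O(\sqrt{n\mathcal F})$, by (11) and the bound on $y_0$. The second is supported on closed cells, where (13) applies with $h=M$. It contributes $O(t\sqrt{\Lambda_2}\,|w|\sqrt{\mathcal F})=O(\sqrt{\nu n\mathcal F})$.

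This proves (17).

Let $y$ be the primal part of $T(zI-T)^{-1}(x^\circ,0)$. By (2), $(H+Y(z))y=L_+x^\circ/z$. Since $H+Y(z)$ is symmetric, $|r^Ty|=e$. Also $\mathcal F(y)\le|y|_+\sqrt e\le\sigma_1e$. Substituting in (17) gives

$$1/\sigma_1=O(\nu/n).$$

*The second singular value.* Suppose $\sigma_2\ge4n/\nu^3$. Then $\|(zI-T)u\|\le\nu^3\|u\|/(4n)$ on a two-dimensional subspace. Choose $u^0$ in it with $Q_\star^0=0$ and $E^0=n$. Then

$$\|T^ku^0-z^ku^0\|\le\frac{k\nu^3}{4n}\,\|u^0\|.$$

Viewed as a real trajectory with $N=2$, this trajectory is slow. Also $Q_\star^k$ is negligible for $k\le K$. The function $\varphi=\hat Q$ of Lemma 1 thus has $\varphi_\star=O(1)$ and $\mathcal D_\Sigma\le\mathrm{poly}$.

Applying (6) to both coordinates and integrating gives $c_0\Theta\le O(\Theta/\nu)+\mathrm{poly}$, which is false. Hence $\epsilon:=\sigma_2/\sigma_1=O(\nu^{-2})$.

*An eigenvalue near the unit circle.* In an orthonormal basis write $V/\sigma_1=pv^*+V'$, where $p,v$ are unit vectors and $\|V'\|=\epsilon$. Since $\|T\|\le1$, the Hermitian part of $V$ is positive semidefinite.

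Put $a=v^*p$. The Hermitian part of $pv^*$ has an eigenvalue at most $-(1-|a|^2)/4$, so $1-|a|^2\le4\epsilon$. Thus $V/\sigma_1$ is within $O(\sqrt\epsilon)$ of the normal matrix $avv^*$.

The eigenvalues of a perturbed normal matrix stay within the norm of the perturbation from its spectrum (Bauer–Fike [20]). By continuity along the segment between the two matrices, $V$ has an eigenvalue of modulus at least $\sigma_1/2$. Therefore $T$ has an eigenvalue within $2/\sigma_1=O(\nu/n)$ of $z$. The same Hessians are admissible in every dimension, so $1-\rho_{\rm LS}=O(\nu/n)$. ∎
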